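# Undecidability and Absence of Closed Forms for the Entropy and Cross-Entropy of Hidden Markov Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy (CE) is the usual criterion for ranking language models. It can be estimated by sampling when the test model is smooth, and it has an exact expression for deterministic and unambiguous probabilistic automata. Whether an exact treatment extends to general probabilistic automata, that is, to **H**idden **M**arkov **M**odels (**HMMs**), is a question that goes back to Blackwell (1957). This article gives a negative answer. We prove that it is undecidable whether two HMMs with rational parameters have the same entropy rate, and whether one has a lower CE than the other on fair coin flips. This holds over a binary alphabet with all transition probabilities arbitrarily close to uniform. It is also undecidable whether the KL divergence between two strictly positive HMMs exceeds a rational number of bits. These results hold with and without an end-of-sequence token. Finally, for every effective family of closed-form constants, we show that some HMM has an entropy rate outside the family.

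## 1 Introduction

A claim that one language model (LM) is better than another is most often an inequality between two cross-entropies. Anonymous (n.d.) studies how many samples are needed to estimate such quantities for Neural Auto-Regressive Language Models (NARLMs). The key hypothesis there is *smoothness*, a positive lower bound on all next-token probabilities. That work turns to sampling because exact computation is considered out of reach for neural models, in contrast with probabilistic automata.

For automata, however, exact methods cover only special classes. Carrasco (1997) treated deterministic automata, and Cortes et al. (2006) unambiguous ones. Allauzen et al. (2008) bounded the error of the unambiguous method under polynomial ambiguity. For arbitrary automata, Cortes et al. (2008) proved that computing the relative entropy is PSPACE-hard, although equivalence is decidable in polynomial time (Tzeng, 1992).

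Information theory met the same obstacle earlier. Blackwell (1957) expressed the entropy rate of a function of a Markov chain as an integral against an implicitly defined measure, and no general closed form has been found since. For strictly positive chains the rate has rapidly converging bounds (Birch, 1962), is analytic in the parameters (Han and Marcus, 2006), and can be written as a Lyapunov exponent (Jacquet et al., 2008).

The closest undecidability results do not apply in this regime. Kiefer (2018) proved that the strict threshold problem for total variation distance is undecidable, using the corner of the absolute value to detect a change of sign. Tsitsiklis and Blondel (1997) obtained undecidability for Lyapunov exponents from products of signed matrices that vanish. Chen et al. (2018) used ReLU recurrences that simulate Turing machines. A strictly positive HMM forgets its past exponentially fast, its matrix products never vanish, and its entropy has no corner.

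We consider the two usual configurations, for a target model $P$ and a test model $Q$.

1. *With end-of-sequence (eos).* The models are distributions on finite words, and
$$CE(P,Q)=\mathbb E_{w\sim P}[-\ln Q(w)].\tag{1}$$

2. *Without eos.* The models generate infinite sequences $W_1W_2\cdots$, and
$$CE_L(P,Q)=\tfrac1L\,\mathbb E_{P}[-\ln Q(W_1\cdots W_L)],\qquad CE_\infty=\lim_{L\to\infty}CE_L.\tag{2}$$

**Question:** *Given the exact parameters of smooth finite-state LMs, can an algorithm compare their entropies or cross-entropies? Can these quantities always be written in closed form?*

Both answers are negative. Section 3 proves undecidability (Theorem 1), with consequences for Lyapunov exponents, for the isomorphism of hidden Markov processes, and for a family of neural LMs. Section 4 proves that closed forms can fail to exist for an individual HMM (Theorem 2).

## 2 Background

We write $\Sigma$ for a finite alphabet, $\Sigma^*$ for the set of finite words, $|w|$ for the length of $w$, and $[n]$ for $\{1,\dots,n\}$. For matrices indexed by letters, $A_w=A_{w_1}\cdots A_{w_{|w|}}$. For a distribution $\mu$ on $\Sigma$, $\mu(w)=\prod_i\mu(w_i)$. The all-ones column vector is $\mathbf 1$. Entropies are in nats.

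### 2.1 Stochastic Languages (SLs).

An *infinite stochastic language* (ISL) $P$ is the law of an infinite sequence $W$. We write $P(w)$ for the probability of the prefix $w$, and $P(\sigma|w)$ for next-token probabilities. The ISL of fair coin flips is denoted $U$.

A *finite stochastic language* (FSL) is a distribution on $\Sigma^*$. Our FSLs are obtained from ISLs by emitting *eos* with probability $1/2$ at each step:
$$P^{\rm fin}(w)=2^{-|w|-1}P(w),\qquad CE_{\rm fin}(P,Q)=CE(P^{\rm fin},Q^{\rm fin}).$$
For $\bullet\in\{\infty,{\rm fin}\}$, put $H_\bullet(P)=CE_\bullet(P,P)$ and $KL_\bullet(P,Q)=CE_\bullet(P,Q)-H_\bullet(P)$.

The two settings can be handled together. For a bounded sequence $(y_t)_{t\ge0}$, let $\mathrm{Av}_1(y)$ be its Cesàro limit, when it exists, and let $\mathrm{Av}_{1/2}(y)=\sum_t2^{-t-1}y_t$. With $y_t=\mathbb E_P[-\ln Q(W_{t+1}|W_{\le t})]$, the chain rule gives
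$$CE_\infty(P,Q)=\mathrm{Av}_1(y),\qquad CE_{\rm fin}(P,Q)=2\ln2+\mathrm{Av}_{1/2}(y).\tag{3}$$
Throughout, $\lambda=1$ corresponds to $\bullet=\infty$, and $\lambda=1/2$ to $\bullet={\rm fin}$.

### 2.2 Probabilistic Automata (PAs).

**Definition 1.** *A PA, or HMM, with $n$ states consists of a rational probability row vector $\alpha$ and nonnegative rational $n\times n$ matrices $(A_\sigma)_{\sigma\in\Sigma}$ with $\sum_\sigma A_\sigma\mathbf 1=\mathbf 1$. It generates the ISL $P(w)=\alpha A_w\mathbf 1$. It is* positive *if all entries of all $A_\sigma$ are positive.*

*Let $\delta\in(0,1)$ and let $\mu$ be a positive distribution on $\Sigma$. The PA is* $\delta$-flat around $\mu$ *if $\alpha$ is uniform and, for all $\sigma,i,j$,*
$$(1-\delta)\frac{\mu(\sigma)}n\le(A_\sigma)_{ij}\le(1+\delta)\frac{\mu(\sigma)}n .$$

A flat PA is smooth, since $P(\sigma|w)\ge(1-\delta)\mu(\sigma)$. The following standard fact shows that its CE can be approximated to any precision.

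**Proposition 1.** *Let $P,Q$ be positive PAs, and let $\gamma$ be the least entry of the matrices of $Q$. Then $CE_\infty(P,Q)$ exists and does not depend on either initial vector. If $P$ starts from its stationary distribution, then $|CE_L-CE_\infty|\le\ln(1/\gamma)/L$. Both $CE_\infty(P,Q)$ and $CE_{\rm fin}(P,Q)$ can be computed from $P,Q$ to any prescribed precision.*

All proofs are in Appendix A.

### 2.3 Rational Series.

A function $f:\Sigma^*\to\mathbb Q$ is a *rational series* if $f(w)=v_0M_w\eta$ for rational matrices $M_\sigma$ and vectors $v_0,\eta$, with entries of any sign. Indicators of regular languages are rational. Rational series are effectively closed under linear combinations, pointwise products, and Cauchy products $(f\cdot g)(w)=\sum_{w=yz}f(y)g(z)$ (Berstel and Reutenauer, 2011).

### 2.4 Counter Machines.

A *counter machine* $\mathcal M$ has finitely many counters and control states, an initial and a final state, and a finite set $\Theta$ of transitions. A transition $\tau$ has a source and a target state, and adds $d_c(\tau)\in\{-1,0,1\}$ to each counter $c$. It may also *test* some counters for zero, and it leaves those counters unchanged.

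An *accepting run* is a word $x\in\Theta^\ell$, with $\ell\ge2$, that forms a path from the initial to the final state and has the following property. Starting from zero counters, no counter becomes negative, all tests succeed, and all counters end at zero.

Counter machines compute all computable functions. The existence of an accepting run is undecidable and complete for the recursively enumerable sets, even for deterministic machines with at most one accepting run (Minsky, 1967).

## 3 Undecidability of CE comparison between smooth automata.

Fix a counter machine $\mathcal M$. The reduction has two phases, shared by ISLs and FSLs.

1. *From runs to values.* We construct two rational series. On the encodings of an invalid run, they take the same values in a different order. On the encodings of an accepting run, one of them has strictly larger high moments.

2. *From values to language models.* We use each series as a small bias on the next token of an otherwise memoryless source. Entropy and CE then become weighted sums of these moments.

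### 3.1 Encoding runs in two rational series.

The first step is to describe accepting runs using only *non-vanishing* conditions. For a counter $c$ and a word $y\in\Theta^*$, define a forward count $\mathrm{fw}_c(y)=\sum_jd_c(y_j)$. Define a backward count that is $0$ on the empty word and satisfies
$$\mathrm{bw}_c(\tau y)=\begin{cases}0&\text{if $\tau$ tests $c$,}\\ \mathrm{bw}_c(y)-d_c(\tau)&\text{otherwise.}\end{cases}$$
Let $\chi(x)\in\{0,1\}$ indicate that $x$ is a path from the initial to the final state. For $x\in\Theta^\ell$ and $i\in[\ell]$, define the nonnegative integer
$$e_i(x)=\chi(x)\prod_c\big(1+\mathrm{fw}_c(x_1\cdots x_i)\big)^2\big(1+\mathrm{bw}_c(x_i\cdots x_\ell)\big)^2 .$$

**Lemma 1.** *A word $x\in\Theta^\ell$ with $\ell\ge2$ is an accepting run if and only if $e_i(x)\ne0$ for every $i\in[\ell]$.*

Factors that vanish when a counter reaches $-1$ appear in lower bounds for polynomial automata (Benedikt et al., 2017; Boiret et al., 2018). Here the two directions together enforce exact zero tests.

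Next, attach a bit $s_i$ to each transition $x_i$, and put
$$E(x,s)=\sum_{i=1}^\ell s_i\,e_i(x).$$
If $x$ is invalid, then some bit has no effect on $E(x,s)$.

To work over a binary alphabet, number the elements of $\Theta\times\{0,1\}$ from $1$ to $N$, and encode the $j$-th by the block $\mathrm{code}(j)=0^j\,1\,0^{N+1-j}$. For $\ell\ge2$, define the *codeword*
$$u(x,s)=11\;\mathrm{code}(x_1,s_1)\cdots\mathrm{code}(x_\ell,s_\ell)\;0^{N+2}.$$
Its length and its number of ones depend only on $\ell$. Let $K$ be the set of all codewords.

For $b\in\{0,1\}$, let $f_b(u(x,s))=E(x,s)$ when the number of zeros in $s$ is congruent to $b$ modulo $2$. Let $f_b$ vanish on all other words.

**Lemma 2.**

1. *The set $K$ is regular and prefix-free. If a word $w$ ends with $u\in K$, then $u$ is the only nonempty suffix of $w$ that is a prefix of a codeword.*
2. *The series $f_0,f_1$ are rational, with representations computable from $\mathcal M$.*

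For a rational $\theta>0$, put $F_b(u)=\theta^{|u|+1}f_b(u)$. Rational series grow at most exponentially, so we can take $\theta$ small enough that
$$0\le F_b(u)\le2^{-|u|}\qquad(u\in K).\tag{4}$$
For a power series $\psi(y)=\sum_{k\ge1}a_ky^k$ convergent on $|y|<1$, define
$$\Delta_\psi(x)=\sum_{s\in\{0,1\}^\ell}\Big[\psi\big(F_0(u(x,s))\big)-\psi\big(F_1(u(x,s))\big)\Big].$$
Call $\psi$ *admissible* if $a_k\ge0$ for all $k\ge2$ and infinitely many $a_k$ are positive.

**Lemma 3.** *Let $x\in\Theta^\ell$ with $\ell\ge2$.*

1. *If $x$ is not an accepting run, or if $\psi(y)=y$, then $\Delta_\psi(x)=0$.*
2. *If $x$ is an accepting run and $\psi$ is admissible, then $\Delta_\psi(x)>0$.*

Splitting subset sums by parity is the device behind Prouhet's (1851) equal sums of powers. Its role here is to let an analytic function test whether $e_1(x)\cdots e_\ell(x)$ vanishes, although the automaton only computes a sum.

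### 3.2 From rational series to flat automata.

Let $\Sigma\supseteq\{0,1\}$. We extend a function $\Phi$ on $K$ to all words as follows: $\Phi[w]=\Phi(u)$ if $w$ ends with $u\in K$, and $\Phi[w]=0$ otherwise. This is well defined by Lemma 2.

**Lemma 4.** *Let $\mu$ be a positive rational distribution on $\Sigma$, and let $\delta\in(0,1)$ be rational. Let $(g_\sigma)_{\sigma\in\Sigma}$ be rational series that vanish outside $K$ and satisfy $\sum_\sigma\mu(\sigma)g_\sigma=0$. There is $\theta_0>0$ such that, for every rational $\theta\in(0,\theta_0]$, the biases $G_\sigma(u)=\theta^{|u|+1}g_\sigma(u)$ satisfy $|G_\sigma(u)|\le2^{-|u|}$, and the ISL*
$$P(\sigma|w)=\mu(\sigma)\big(1+G_\sigma[w]\big)\tag{5}$$
*is generated by a computable PA that is $\delta$-flat around $\mu$. The number $\theta_0$ can be computed from $K,\mu,\delta$ and bounds on the dimensions and entries of representations of the $g_\sigma$.*

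The passage from signed to stochastic matrices in this lemma is in the spirit of Turakainen (1969).

The next lemma gives the frequency with which each codeword is generated. For a bounded function $\Phi$ on $K$, put
$$S_\lambda(\Phi)=\sum_{u\in K}\lambda^{|u|}\mu(u)\Phi(u).$$

**Lemma 5.** *Let $P$ be as in Lemma 4, and let $\lambda\in\{1,1/2\}$. Each $S_\lambda(G_\sigma)$ is a computable rational number in $[-1/2,1/2]$. For every bounded $\Phi$,*
$$\mathrm{Av}_\lambda\Big(\big(\mathbb E_P\,\Phi[W_{\le t}]\big)_{t\ge0}\Big)=\frac{S_\lambda(\Phi)}{1-S_\lambda(G_1)} .$$

### 3.3 Undecidability for entropy, CE and KL divergence.

Our two binary models are
$$P_b(1|w)=\frac{1+F_b[w]}2,\qquad P_b(0|w)=\frac{1-F_b[w]}2\qquad(b=0,1).\tag{6}$$
Each flips a fair coin, except immediately after a codeword. We can now state the main result.

**Theorem 1.** *Fix a rational $\delta\in(0,1)$. From a counter machine $\mathcal M$ one can compute:*

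- *PAs $P_0,P_1$ over $\{0,1\}$ that are $\delta$-flat around the uniform distribution;*
- *PAs $P,Q$ over $\{0,1,2\}$ that are $\delta$-flat around $(\frac14,\frac12,\frac14)$ and $(\frac12,\frac14,\frac14)$ respectively;*
- *rational numbers $r_\infty$ and $r_{\rm fin}$,*

*with the following property. For each $\bullet\in\{\infty,{\rm fin}\}$, the three numbers*
$$H_\bullet(P_1)-H_\bullet(P_0),\qquad CE_\bullet(U,P_0)-CE_\bullet(U,P_1),\qquad KL_\bullet(P,Q)-r_\bullet\ln2$$
*are zero if $\mathcal M$ has no accepting run, and are strictly positive otherwise.*

*Consequently, for flat PAs, with or without eos, both equality and strict inequality are undecidable between:*

1. *two entropies;*
2. *two cross-entropies against the fixed target $U$;*
3. *a KL divergence and a rational number of bits.*

*The strict inequality problems are complete for the recursively enumerable sets.*

The theorem applies in Blackwell's original setting and to two related problems.

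**Corollary 1.** *Fix a rational $\delta\in(0,1)$. The following problems are undecidable.*

1. *Two stationary Markov chains are given, with all transition probabilities rational and within a factor $1\pm\delta$ of uniform. Each is observed through a given $\{0,1\}$-valued function of its state. Do the observed processes have the same entropy rate?*
2. *Are the two-sided processes in item 1 isomorphic as measure-preserving systems?*
3. *Two pairs of entrywise positive rational matrices are given. Do their uniform i.i.d. products have the same top Lyapunov exponent?*

Sampling bounds say how many tokens give a prescribed precision at a prescribed horizon. The next corollary shows that no computable choice of precision or horizon suffices to separate all pairs of models whose CE rates differ.

**Corollary 2.** *For every computable function $T:\mathbb N\to\mathbb N$ there are flat binary PAs $P_0,P_1$, of total description length $m$, such that $CE_L(U,P_0)=CE_L(U,P_1)$ for all $L\le T(m)$, while*
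$$0<CE_\infty(U,P_0)-CE_\infty(U,P_1)\le2^{-T(m)} .$$

### 3.4 A neural variant.

A *linear recurrent softmax LM* (Foerster et al., 2017) has a state $v(w)$, initially zero, and is defined by
$$v(w\sigma)=v(w)N_\sigma+a_\sigma,\qquad Q(\cdot|w)=\mathrm{softmax}\big(v(w)V\big).$$
When the matrices $N_\sigma$ are contractions, this is a bounded NARLM in the sense of Anonymous (n.d.).

**Proposition 2.** *Fix a rational $\delta\in(0,1)$ and $\bullet\in\{\infty,{\rm fin}\}$. It is undecidable whether two binary linear recurrent softmax LMs $Q_0,Q_1$ with rational parameters satisfy $CE_\bullet(U,Q_0)=CE_\bullet(U,Q_1)$. This holds even when all $N_\sigma$, $a_\sigma$ and $V$ have Euclidean operator norm at most $\delta$.*

## 4 Entropy rates with no closed form.

Theorem 1 rules out an algorithm that converts each HMM into a formula for its entropy rate, for any class of formulas with decidable equality. It leaves open the possibility that such a formula always exists but cannot be found. This section excludes that possibility.

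Call a number *log-rational* if it is given as a finite sum $\sum_ia_i\ln b_i$, with $a_i$ rational and $b_i$ positive rational.

**Definition 2.** *A sequence of real numbers $(\xi_j)_{j\ge1}$ is an* effective family of constants *if there are algorithms that:*

1. *given $j$, approximate $\xi_j$ to any prescribed precision;*
2. *given $j,k$ and a log-rational number $S$, decide whether $\xi_j-\xi_k=S$.*

The two main examples are the following.

• **Linear forms in logarithms.** Take all numbers $\beta_0+\sum_i\beta_i\ln\alpha_i$, with $\beta_i$ real algebraic and $\alpha_i$ positive algebraic. The absolute value of a nonzero number of this form has an effectively computable positive lower bound (Baker, 1975, Theorem 3.1). Hence the family is effective. It contains the entropy rates of all Markov chains and deterministic PAs with rational parameters.

• **Exponential-logarithmic constants.** Take all real numbers definable without parameters in $(\mathbb R,+,\times,<,\exp)$. These include every number built from rationals by field operations, real roots, $\exp$ and $\ln$. Under Schanuel's conjecture the theory of this structure is decidable (Macintyre and Wilkie, 1996), so the family is effective.

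**Theorem 2.** *For every effective family of constants and every rational $\delta\in(0,1)$, there is a binary PA with rational parameters, $\delta$-flat around the uniform distribution, whose entropy rate does not belong to the family.*

*In particular, some such PA has an entropy rate that is not a linear form in logarithms as above. Under Schanuel's conjecture, some such PA has an entropy rate that is not an exponential-logarithmic constant.*

The proof follows Liouville's construction of transcendental numbers. Each accepting run adds a positive log-rational term to $H_\infty(P_1)-H_\infty(P_0)$. A machine with infinitely many, very sparse accepting runs makes this difference too well approximable to be a difference of two members of the family.

## Conclusion

The exact methods known for deterministic and unambiguous automata cannot be extended to all probabilistic automata. Comparing entropies, comparing cross-entropies, and testing a KL divergence against a threshold are undecidable, even for models arbitrarily close to memoryless sources. No effective family of constants contains all entropy rates of such models. Smoothness thus guarantees approximation to any precision, but it gives no procedure for recognizing a tie.

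## Limitations.

The following questions are not settled by these results.

**a. On thresholds for a single entropy.** The threshold result concerns the KL divergence. For entropy and CE we compare two models. We do not know whether $H_\infty(P)>r\ln2$ is decidable for rational $r$.

**b. On the number of states.** The number of states grows with the counter machine. We make no claim for a fixed number of states, nor about the entropy rate of any particular two-state model.

**c. On other neural architectures.** Proposition 2 relies on exact cancellations in a linear recurrence. It does not cover LSTMs, GRUs or Transformers.

**d. On practical evaluation.** The differences produced by the reduction are extremely small. They do not obstruct comparison up to a fixed tolerance.

## References

C. Allauzen, M. Mohri, and A. Rastogi. 2008. General algorithms for testing the ambiguity of finite automata. arXiv:0802.3254.

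Anonymous. n.d. Non-asymptotic convergence bounds for cross-entropy estimation between neural auto-regressive language models: Theoretical analysis. ACL submission.

A. Baker. 1975. *Transcendental Number Theory*. Cambridge University Press.

M. Benedikt, T. Duff, A. Sharad, and J. Worrell. 2017. Polynomial automata: Zeroness and applications. In *Proceedings of LICS*.

J. Berstel and C. Reutenauer. 2011. *Noncommutative Rational Series with Applications*. Cambridge University Press.

J. J. Birch. 1962. Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics*, 33.

D. Blackwell. 1957. The entropy of functions of finite-state Markov chains. In *Transactions of the First Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*.

A. Boiret, R. Piórkowski, and J. Schmude. 2018. Reducing transducer equivalence to register automata problems solved by "Hilbert method". In *Proceedings of FSTTCS*.

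R. Carrasco. 1997. Accurate computation of the relative entropy between stochastic regular grammars. *RAIRO Informatique Théorique et Applications*, 31.

Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. arXiv:1711.05408.

C. Cortes, M. Mohri, A. Rastogi, and M. Riley. 2006. Efficient computation of the relative entropy of probabilistic automata. In *Proceedings of LATIN*.

C. Cortes, M. Mohri, A. Rastogi, and M. Riley. 2008. On the computation of the relative entropy of probabilistic automata. *International Journal of Foundations of Computer Science*, 19.

J. Foerster, J. Gilmer, J. Sohl-Dickstein, J. Chorowski, and D. Sussillo. 2017. Input switched affine networks: An RNN architecture designed for interpretability. In *Proceedings of ICML*.

N. A. Friedman and D. S. Ornstein. 1970. On isomorphism of weak Bernoulli transformations. *Advances in Mathematics*, 5.

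G. Han and B. Marcus. 2006. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52.

P. Jacquet, G. Seroussi, and W. Szpankowski. 2008. On the entropy of a hidden Markov process. *Theoretical Computer Science*, 395.

S. Kiefer. 2018. On computing the total variation distance of hidden Markov models. In *Proceedings of ICALP*. arXiv:1804.06170.

A. Macintyre and A. J. Wilkie. 1996. On the decidability of the real exponential field. In *Kreiseliana*. A K Peters.

M. Minsky. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

D. S. Ornstein. 1974. *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press.

E. Prouhet. 1851. Mémoire sur quelques relations entre les puissances des nombres. *Comptes Rendus de l'Académie des Sciences*, 33.

J. N. Tsitsiklis and V. D. Blondel. 1997. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Mathematics of Control, Signals, and Systems*, 10.

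P. Turakainen. 1969. Generalized automata and stochastic languages. *Proceedings of the American Mathematical Society*, 21.

W.-G. Tzeng. 1992. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21.

## A Technical Results.

### A.1 Proof of Proposition 1

Let $A_\sigma$ be the matrices of $Q$, and put $C=\ln(1/\gamma)$. For every probability vector $\nu$, the entries of $\nu A_\sigma$ lie in $[\gamma,1]$. Changing the initial vector of $Q$ therefore changes $\ln Q(w)$ by at most $C$. Conditioning on a prefix is such a change, so
$$|\ln Q(ww')-\ln Q(w)-\ln Q(w')|\le C .$$

Let $\Pi$ be the transition matrix of the hidden chain of $P$, and let $\pi$ be its stationary distribution. Let $J_L(\nu)$ be the value of $L\cdot CE_L(P,Q)$ when $P$ starts from $\nu$. It is linear in $\nu$, lies in $[0,CL]$, and satisfies
$$|J_{k+L}(\nu)-J_k(\nu)-J_L(\nu\Pi^k)|\le C .$$
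For $\nu=\pi$, the sequence $J_L+C$ is subadditive and $J_L-C$ is superadditive. Hence $J_L(\pi)/L$ converges, and is within $C/L$ of its limit.

For general $\nu$, we have $|J_L(\nu\Pi^k)-J_L(\pi)|\le CL\,\|\nu\Pi^k-\pi\|_1$. Letting $L\to\infty$ and then $k\to\infty$ shows that $J_L(\nu)/L$ has the same limit.

The vector $\pi$ is rational and computable, so $CE_\infty$ can be approximated to any precision. The same holds for $CE_{\rm fin}$ by (3), since $0\le y_t\le C$. □

### A.2 Proof of Lemma 1

Suppose that $x$ is an accepting run. Then $\mathrm{fw}_c(x_1\cdots x_i)$ is the value of counter $c$ after step $i$. The counter is zero at each of its tests and at the end of the run, so $\mathrm{bw}_c(x_i\cdots x_\ell)$ is its value before step $i$. Both values are nonnegative, and $\chi(x)=1$. Thus $e_i(x)>0$ for all $i$.

Conversely, suppose that all $e_i(x)$ are nonzero. Then $\chi(x)=1$. Fix a counter $c$.

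Along the prefixes of $x$, the count $\mathrm{fw}_c$ starts at $0$, changes by at most $1$ per step, and never equals $-1$. It is therefore nonnegative on every prefix.

Along the suffixes of $x$, taken in order of increasing length, the count $\mathrm{bw}_c$ starts at $0$ and never equals $-1$. At each step it changes by at most $1$ or is reset to $0$. It is therefore nonnegative on every suffix.

Consider a maximal factor $x_i\cdots x_j$ that contains no test of $c$. Its total increment is $-\mathrm{bw}_c(x_i\cdots x_\ell)\le0$. The tests themselves have increment $0$. Hence $\mathrm{fw}_c\le0$ at each test of $c$ and at the end of $x$. Since $\mathrm{fw}_c\ge0$, it equals $0$ at all these places. This holds for every $c$, so $x$ is an accepting run. □

### A.3 Proof of Lemma 2

**Part 1.** Regularity follows from the definition. After the initial $11$, a codeword consists of blocks of length $N+2$, and only the last block is all zero. Hence $K$ is prefix-free.

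Every block begins and ends with $0$ and contains at most one $1$. So the factor $11$ occurs in a codeword only at its beginning.

Suppose that $w$ ends with $u\in K$. Let $y$ be a nonempty suffix of $w$ that is a prefix of a codeword. The word $y$ begins with $1$ and ends with $0$, so it has length at least two and begins with $11$. The shorter of $y$ and $u$ is a suffix of the longer, and begins with $11$. The longer contains $11$ only at its beginning. Therefore $y=u$.

**Part 2.** The series $\mathrm{bw}_c$ is represented by $v_0=(1,0)$, $\eta=(0,1)^\top$, and
$$M_\tau=\begin{pmatrix}0&0\\0&1\end{pmatrix}\text{ if $\tau$ tests $c$},\qquad M_\tau=\begin{pmatrix}1&-d_c(\tau)\\0&1\end{pmatrix}\text{ otherwise}.$$
The series $\mathrm{fw}_c$ is represented by the same vectors and the matrices $\left(\begin{smallmatrix}1&d_c(\tau)\\0&1\end{smallmatrix}\right)$. Hence
$$\varphi=\prod_c(1+\mathrm{fw}_c)^2\quad\text{and}\quad\varphi'=\prod_c(1+\mathrm{bw}_c)^2$$
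are rational, the products being pointwise. Regard them as series over $\Theta\times\{0,1\}$ that ignore the bits.

For each $\tau$, the series $y\mapsto\varphi(y\tau)$ and $y\mapsto\varphi'(\tau y)$ are rational, since the matrix of $\tau$ can be absorbed into the final or initial vector. Take the Cauchy product of the first series, the indicator of the one-letter word $(\tau,1)$, and the second series. Summing over $\tau$ gives
$$(x,s)\longmapsto\sum_{i}s_i\,\varphi(x_1\cdots x_i)\,\varphi'(x_i\cdots x_\ell).$$
Pointwise multiplication by the regular indicator $\chi$ gives $E$. The parity condition on $s$ is another regular indicator.

It remains to pass to the binary code. Take a deterministic automaton for $K$ that remembers the part of the current block read so far, and form its product with the representation just obtained. On a transition that completes $\mathrm{code}(j)$, apply the matrix of letter $j$. On every other transition, apply the identity. Use the final vector only at accepting states. This represents $f_b$. □

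### A.4 Proof of Lemma 3

Write $e_i=e_i(x)$ and $\rho=\theta^{|u(x,s)|+1}$. The number $\rho$ does not depend on $s$. Since $\psi(0)=0$,
$$\Delta_\psi(x)=\sum_{s\in\{0,1\}^\ell}\Big(\prod_{i}(-1)^{1-s_i}\Big)\,\psi\Big(\rho\sum_is_ie_i\Big).\tag{7}$$

Expand $(\sum_is_ie_i)^k$ as a sum over maps $j:[k]\to[\ell]$. For a fixed map, the signed sum over $s$ factors over the indices $i$. An index outside the image of $j$ contributes $\sum_{s_i}(-1)^{1-s_i}=0$. An index in the image contributes $\sum_{s_i}(-1)^{1-s_i}s_i=1$. Hence
$$\Delta_\psi(x)=\sum_{k\ge\ell}a_k\,\rho^k\sum_{\substack{j:[k]\to[\ell]\\ \text{surjective}}}e_{j(1)}\cdots e_{j(k)} .$$

Every product here contains each $e_i$ at least once. If $x$ is not accepting, some $e_i$ is zero by Lemma 1, and all products vanish. Since $\ell\ge2$, the coefficient $a_1$ never contributes. This proves part 1.

If $x$ is accepting, the inner sum is positive for every $k\ge\ell$. This proves part 2. □

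### A.5 Proof of Lemma 4

**A common representation.** By taking a direct sum, write $g_\sigma(u)=v_0M_u\eta_\sigma$, with $v_0$ and the matrices independent of $\sigma$. Take the product with a partial deterministic automaton whose run exists exactly on the prefixes of codewords. This does not change the series, and it ensures that
$$v_0M_u=0\quad\text{unless $u$ is a prefix of a codeword.}\tag{8}$$
Subtract $\sum_{\sigma'}\mu(\sigma')\eta_{\sigma'}$ from each $\eta_\sigma$. The series are again unchanged, and now $\sum_\sigma\mu(\sigma)\eta_\sigma=0$.

Let $D$ be the dimension of this representation, and let $B\ge1$ bound its entries in absolute value. Then $|g_\sigma(u)|\le(DB)^{|u|+2}$. So $\theta\le1/(2D^2B^2)$ implies $|G_\sigma(u)|\le2^{-|u|}$, and (5) defines an ISL.

**A signed automaton for $P$.** Put
$$v(w)=\sum_{u\text{ nonempty suffix of }w}\theta^{|u|}v_0M_u,\qquad a_\sigma=\theta v_0M_\sigma .$$
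Then $v$ is zero on the empty word, and
$$v(w\sigma)=a_\sigma+\theta\,v(w)M_\sigma,\qquad G_\sigma[w]=\theta\,v(w)\eta_\sigma .\tag{9}$$

If $G_\sigma[w]\ne0$, then $w$ ends with a codeword. By Lemma 2, no nonempty suffix of $w$ is then a proper prefix of a codeword, so (8) gives $v(w)M_\sigma=0$. Thus, for every $w$,
$$G_\sigma[w]\cdot v(w)M_\sigma=0 .\tag{10}$$

Define the following matrices of size $n=D+1$, with rows and columns indexed by $0,\dots,D$:
$$C_\sigma=\begin{pmatrix}1&a_\sigma\\ \theta\eta_\sigma&\ \theta M_\sigma+\theta\eta_\sigma a_\sigma\end{pmatrix}.$$
By (9) and (10),
$$\big(1,\,v(w)\big)\,C_\sigma=\big(1+G_\sigma[w]\big)\,\big(1,\,v(w\sigma)\big).$$
Let $\mathbf e_0,\dots,\mathbf e_D$ be the standard basis row vectors. By induction on $w$,
$$P(w)=\mu(w)\,\mathbf e_0C_w\mathbf e_0^\top .$$
Since $\sum_\sigma\mu(\sigma)\eta_\sigma=0$, we also have $\sum_\sigma\mu(\sigma)C_\sigma\mathbf e_0^\top=\mathbf e_0^\top$.

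**A change of basis.** Let $\alpha=(1/n,\dots,1/n)$. Let $T$ have rows $T_0=\alpha$ and $T_i=\mathbf e_i-\alpha$ for $i\in[D]$. Then
$$\mathbf e_i=T_0+T_i\quad(i\in[D]),\qquad \mathbf e_0=T_0-\sum_{i\in[D]}T_i .$$
So $T$ is invertible, and all entries of $T$ and $T^{-1}$ lie in $[-1,1]$. Moreover $\mathbf e_0T=\alpha$ and $T\mathbf 1=\mathbf e_0^\top$.

Put $A_\sigma=\mu(\sigma)T^{-1}C_\sigma T$. The identities above give $P(w)=\alpha A_w\mathbf 1$ and $\sum_\sigma A_\sigma\mathbf 1=\mathbf 1$.

The entries of $C_\sigma-\mathbf e_0^\top\mathbf e_0$ are at most $2\theta DB^3$ in absolute value. Also, $T^{-1}\mathbf e_0^\top\mathbf e_0T=\mathbf 1\alpha$ has all entries equal to $1/n$. Hence each entry of $A_\sigma/\mu(\sigma)$ is within $2\theta n^2DB^3$ of $1/n$. The choice $\theta_0=\delta/(2n^4B^3)$ makes the PA $\delta$-flat, and it also satisfies $\theta_0\le1/(2D^2B^2)$. □

### A.6 Proof of Lemma 5

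Since $K$ is prefix-free, $\sum_{u\in K}\mu(u)\le1$. Therefore
$$\sum_{u\in K}\mu(u)|G_\sigma(u)|\le1/2 .\tag{11}$$
The series $g_\sigma$ vanishes outside $K$, so in the notation of A.5,
$$S_\lambda(G_\sigma)=\theta\,v_0\Big(I-\lambda\theta\sum_{\sigma'}\mu(\sigma')M_{\sigma'}\Big)^{-1}\eta_\sigma .$$
The Neumann series converges because $\theta DB\le1/2$. This proves the first claim.

Put $z_t=\Pr[W_{t+1}=1]/\mu(1)$ for $t\ge0$, and $z_t=0$ for $t<0$. By Lemma 2, a word that ends with a nonempty proper prefix of a codeword does not end with a codeword. So, in an occurrence of $u\in K$, every letter after the first is drawn from $\mu$ with no bias. The first letter is $1$. It follows that
$$\Pr[W_{\le t}\text{ ends with }u]=z_{t-|u|}\,\mu(u).$$
These events are disjoint for different $u$. Hence, for $t\ge0$,
$$\mathbb E\,\Phi[W_{\le t}]=\sum_{u\in K}z_{t-|u|}\,\mu(u)\Phi(u),\qquad z_t=1+\sum_{u\in K}z_{t-|u|}\,\mu(u)G_1(u).\tag{12}$$

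**The ISL case.** Put $z^*=1/(1-S_1(G_1))$. By (12),
$$z_t-z^*=\sum_{u\in K}(z_{t-|u|}-z^*)\,\mu(u)G_1(u).$$
The sequence $z_t$ is bounded, so (11) gives $\limsup_t|z_t-z^*|\le\frac12\limsup_t|z_t-z^*|$. Thus $z_t\to z^*$. Dominated convergence in (12) gives $\mathbb E\,\Phi[W_{\le t}]\to z^*S_1(\Phi)$.

**The FSL case.** Delaying a sequence by $|u|$ steps multiplies its $\mathrm{Av}_{1/2}$ by $2^{-|u|}$. So (12) gives
$$\mathrm{Av}_{1/2}\big(\mathbb E\,\Phi[W_{\le t}]\big)=\mathrm{Av}_{1/2}(z)\,S_{1/2}(\Phi),\qquad \mathrm{Av}_{1/2}(z)=1+\mathrm{Av}_{1/2}(z)\,S_{1/2}(G_1).$$
Solving the second equation completes the proof. □

### A.7 Proof of Theorem 1

We use three admissible functions:
$$\psi_1(y)=\frac{(1+y)\ln(1+y)+(1-y)\ln(1-y)}2=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)},$$
$$\psi_2(y)=-\frac{\ln(1-y^2)}2=\sum_{k\ge1}\frac{y^{2k}}{2k},$$
$$\psi_3(y)=(1-y)\ln(1-y)=-y+\sum_{k\ge2}\frac{y^k}{k(k-1)} .$$

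For any positive $\mu$, the weight $\omega_\lambda(x)=\lambda^{|u(x,s)|}\mu(u(x,s))$ is positive and does not depend on $s$. Grouping the codewords by $x$ and applying Lemma 3 gives
$$\Gamma_\lambda(\psi):=S_\lambda(\psi\circ F_0)-S_\lambda(\psi\circ F_1)=\sum_{x\text{ accepting}}\omega_\lambda(x)\,\Delta_\psi(x).\tag{13}$$
All sums converge absolutely, by (4) and $\sum_{u\in K}\mu(u)\le1$. For admissible $\psi$, the number $\Gamma_\lambda(\psi)$ is zero if $\mathcal M$ has no accepting run, and positive otherwise. It suffices to show that each number in the theorem is a positive multiple of some $\Gamma_\lambda(\psi_i)$.

**Entropy.** Apply Lemma 4 with $\mu$ uniform on $\{0,1\}$ and $g_1=-g_0=f_b$, using the same $\theta$ for both values of $b$. This gives flat PAs for the models (6).

The entropy of $P_b(\cdot|w)$ is $\ln2-\psi_1(F_b[w])$. Lemma 3 with $\psi(y)=y$ shows that $S_\lambda(F_0)=S_\lambda(F_1)$. So the denominator in Lemma 5 is the same for $P_0$ and $P_1$. By (3),
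$$H_\bullet(P_1)-H_\bullet(P_0)=\frac{\Gamma_\lambda(\psi_1)}{1-S_\lambda(F_0)} .\tag{14}$$

**Cross-entropy.** The expected loss of $P_b(\cdot|w)$ on a fair bit is $\ln2+\psi_2(F_b[w])$. Lemma 5 applies to $U$ with all biases equal to zero. Hence
$$CE_\bullet(U,P_0)-CE_\bullet(U,P_1)=\Gamma_\lambda(\psi_2).\tag{15}$$

**KL divergence.** On $K$, put $p=F_0+F_1$ and $q=2F_1-F_1^2$. Define next-token distributions as follows, with $p$ and $q$ standing for $p[w]$ and $q[w]$.

| $\sigma$ | $P(\sigma\mid w)$ | $Q(\sigma\mid w)$ |
|---|---|---|
| $0$ | $\frac14\big(1+\frac{2q-p}3\big)$ | $\frac12\big(1+\frac{2q-p}3\big)$ |
| $1$ | $\frac12\big(1+\frac{2p-q}3\big)$ | $\frac14\big(1+\frac{2p-q}3\big)$ |
| $2$ | $\frac14(1-p)$ | $\frac14(1-q)$ |

Each column sums to $1$. Each bias has the form $\theta^{|u|+1}g(u)$, where $g$ is a fixed linear combination of $f_0$, $f_1$ and $u\mapsto\theta^{|u|+1}f_1(u)^2$. These series have representations whose dimensions and entries are bounded independently of $\theta\in(0,1]$. So Lemma 4 applies to $P$ and $Q$ for all $\theta$ below a computable bound. We choose one $\theta$ that works for all four models.

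The ratios $P(\sigma|w)/Q(\sigma|w)$ for $\sigma=0$ and $\sigma=1$ are $1/2$ and $2$. These two letters therefore contribute
$$\Big(\frac14+\frac{5p-4q}{12}\Big)\ln2$$
to the divergence between the next-token distributions.

For the last letter, note that $1-q=(1-F_1[w])^2$, and that at most one of $F_0[w]$ and $F_1[w]$ is nonzero. Its contribution is
$$\frac{1-p}4\ln\frac{1-p}{1-q}=\frac{\psi_3(F_0[w])-\psi_3(F_1[w])}4 .$$

Apply (3) and Lemma 5 to $P$, with $\mu=(\frac14,\frac12,\frac14)$ and $G_1=(2p-q)/3$. We obtain
$$KL_\bullet(P,Q)=r_\bullet\ln2+\frac{\Gamma_\lambda(\psi_3)}{4\,(1-S_\lambda(G_1))},\qquad r_\bullet=\frac14+\frac{S_\lambda(5p-4q)}{12\,(1-S_\lambda(G_1))}.$$
The other biases of $P$ are $G_0=(2q-p)/3$ and $G_2=-p$, so $5p-4q=-6G_0-3G_2$. By Lemma 5, $r_\bullet$ is a computable rational number.

This proves the reduction. Undecidability and hardness follow from Section 2.4. Strict inequalities are semi-decidable by Proposition 1, which gives completeness. □

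### A.8 Proofs of Corollaries 1 and 2

**Corollary 1.** Given a flat binary PA with $n$ states, form a Markov chain on $\{0,1\}\times[n]$. It moves from $(\sigma',i)$ to $(\sigma,j)$ with probability $(A_\sigma)_{ij}$, which is within a factor $1\pm\delta$ of $1/(2n)$. Its first coordinate is the output of the PA. By Proposition 1, starting in the stationary distribution does not change the entropy rate. Item 1 follows from Theorem 1.

For item 2, we use three classical theorems. A mixing finite Markov chain is isomorphic to a Bernoulli shift (Friedman and Ornstein, 1970). A nontrivial factor of a Bernoulli shift is isomorphic to a Bernoulli shift, and two Bernoulli shifts are isomorphic exactly when their entropies are equal (Ornstein, 1974). So items 1 and 2 have the same answer on every instance.

For item 3, the probability $P_b(w)$ is $1/n$ times the sum of the entries of the positive matrix $A_w$. Thus $-CE_\infty(U,P_b)$ is the top Lyapunov exponent of the two matrices of $P_b$, and Theorem 1 applies. □

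**A tail bound.** Let $\mu$ be uniform on $\{0,1\}$ and let $\psi\in\{\psi_1,\psi_2\}$. Then $0\le\psi(y)\le y$ on $[0,1/2]$. Using (4), $|u(x,s)|>|x|$, and $\sum_{u\in K}\mu(u)\le1$, we get
$$\sum_{x\text{ accepting},\ |x|>t}\omega_1(x)\,\Delta_\psi(x)\ \le\sum_{u\in K,\ |u|>t}\mu(u)F_0(u)\ \le\ 2^{-t-1}.\tag{16}$$

**Corollary 2.** The description length $m$ of $(P_0,P_1)$ is computable from $\mathcal M$. Hence some machine has an accepting run, but none of length at most $T(m)$. Otherwise a bounded search would decide acceptance. Fix such a machine.

Under $U$, the expected loss of $P_b$ at step $t+1$ is
$$\ln2+\sum_{u\in K,\ |u|\le t}2^{-|u|}\,\psi_2(F_b(u)).$$
For $t<T(m)$, no codeword in this sum encodes an accepting run. By Lemma 3, the sum does not depend on $b$. This proves the equality at all horizons $L\le T(m)$. The bounds on the difference of rates follow from (13), (15) and (16). □

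### A.9 Proof of Proposition 2

Use a machine with at most one accepting run. Take the recurrence (9) with $g_1=-g_0=f_b$. Put $N_\sigma=\theta M_\sigma$, and let $V$ have columns $\theta\eta_0$ and $\theta\eta_1$. All parameter norms are at most $\delta$ when $\theta$ is small enough.

The resulting model $Q_b$ has logits $(-F_b[w],F_b[w])$. Its expected loss on a fair bit is $\ln2+\psi(F_b[w])$, where $\psi=\ln\cosh$. The power series of $\psi$ converges on $|y|<1$. As in (15),
$$CE_\bullet(U,Q_0)-CE_\bullet(U,Q_1)=\Gamma_\lambda(\psi).$$
This vanishes if there is no accepting run. Otherwise it equals $\omega_\lambda(x)\Delta_\psi(x)$ for the unique accepting run $x$.

Suppose that $\Delta_\psi(x)=0$. Each parity class contains $2^{\ell-1}$ vectors $s$. So (7) shows that the Laurent polynomials
$$R_b(Z)=\prod_{s:\ \#\{i:\,s_i=0\}\,\equiv\,b\ (\mathrm{mod}\ 2)}\big(Z^{E(x,s)}+Z^{-E(x,s)}\big),\qquad b=0,1,$$
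agree at $Z=\exp(\rho)$. This number is transcendental, since $\rho$ is a nonzero rational. Therefore $R_0=R_1$.

All $e_i(x)$ are positive, so $E(x,s)$ attains its maximum $E^*$ only at $s=(1,\dots,1)$. At $Z=\exp(\mathrm i\pi/(2E^*))$, the factor indexed by $s$ equals $2\cos\big(\pi E(x,s)/(2E^*)\big)$. It vanishes only for $s=(1,\dots,1)$. So $R_0$ vanishes at this point and $R_1$ does not, a contradiction.

Thus the two cross-entropies are equal exactly when there is no accepting run. □

### A.10 Proof of Theorem 2

Let $(\xi_j)$ be an effective family. Fix the algorithm of Theorem 1 for the given $\delta$. For a machine $\mathcal M$, put
$$Y(\mathcal M)=H_\infty(P_1)-H_\infty(P_0).$$
By (13) and (14), this is a sum with one positive term for each accepting run. Let $Y_t(\mathcal M)$ be the sum of the terms for runs of length at most $t$.

All values of $F_0$ and $F_1$ are rational, and so is $S_1(F_0)$. Hence $Y_t(\mathcal M)$ is a log-rational number that can be computed from $\mathcal M$ and $t$. Since $1-S_1(F_0)\ge1/2$, the bound (16) gives
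$$0\le Y(\mathcal M)-Y_t(\mathcal M)\le2^{-t}.\tag{17}$$

**A computable separation bound.** For each $t$, consider the finitely many numbers
$$\xi_j-\xi_k-Y_t(\mathcal M),\qquad j,k\le t,\quad \mathcal M\text{ of description length at most }t .\tag{18}$$
By Definition 2, we can decide which of them vanish, and approximate the others until they are separated from zero. So there is a computable, strictly increasing function $\beta$, with $\beta(t)>t$, such that every nonzero number in (18) has absolute value greater than $2^{-\beta(t)}$.

**A machine with sparse runs.** Write $\beta^{(i)}$ for the $i$-th iterate of $\beta$. Let $\mathcal M^*$ be the following machine. It guesses an integer $m\ge1$ by incrementing a counter. It then deterministically computes $\beta^{(m)}(m)$ in a counter, empties all counters, and accepts. It has exactly one accepting run for each $m$, and that run has length greater than $\beta^{(m)}(m)$.

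Fix $m$. At most $m-1$ accepting runs have length at most $\beta^{(m)}(m)$. So one of the $m$ disjoint intervals
$$\big(\beta^{(i)}(m),\ \beta^{(i+1)}(m)\big],\qquad 0\le i<m,$$
contains the length of no accepting run. Since $m$ is arbitrary, there are arbitrarily large $t$ with $Y_t(\mathcal M^*)=Y_{\beta(t)}(\mathcal M^*)$. For these $t$,
$$0<Y(\mathcal M^*)-Y_t(\mathcal M^*)\le2^{-\beta(t)} .\tag{19}$$
The upper bound is (17). The lower bound holds because there are infinitely many accepting runs.

**The contradiction.** Let $P_0,P_1$ be the PAs built from $\mathcal M^*$. Suppose that $H_\infty(P_1)=\xi_j$ and $H_\infty(P_0)=\xi_k$. Choose $t$ as in (19), larger than $j$, $k$ and the description length of $\mathcal M^*$. Then $\xi_j-\xi_k-Y_t(\mathcal M^*)$ is one of the numbers (18), and it lies in $(0,2^{-\beta(t)}]$. This contradicts the choice of $\beta$. So at least one of $P_0$ and $P_1$ has an entropy rate outside the family. □
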